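# Microscopic universality for convex chiral matrix models and its worst-case rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study chiral random matrix ensembles whose action is an arbitrary convex invariant function, with no assumption of single-trace form, smoothness or a large-$N$ limit. The Dyson index is $\beta=1,2,4$, and the power $\alpha$ of the determinant in the eigenvalue measure is a non-negative integer. We prove that the joint density of the ratios of any fixed number of lowest eigenvalues equals its Bessel value up to a factor $1+O(1/\log N)$, uniformly in the ratios and in the action. The trace norm attains this order. After a deterministic rescaling, the eigenvalues and their correlation functions converge as well. The main tool is a supermartingale indexed by the eigenvalues, which shows that a convex action exerts almost no force near the origin.

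## 1. Introduction

Let the $N\times(N+\nu)$ matrix $W$ model the off-diagonal block of a chiral Dirac operator. Chiral symmetry permits every partition function

$$Z=\int dW\,{\det}^{N_f}(W W^\dagger)\,e^{-S(W)},\qquad S(UWV)=S(W)\quad(U,V\text{ unitary}).\tag{1.1}$$

Shuryak and Verbaarschot proposed that the smallest singular values depend on the dynamics only through one scale, the chiral condensate [1]. Akemann, Damgaard, Magnea and Nishigaki [2] derived this for single-trace actions $S=N\,{\rm tr}\,V(WW^\dagger)$ with non-zero density at the origin. They ended by imagining a gauge theory rewritten as an uncomputable action for the Dirac operator, which one then replaces by a Gaussian.

Even an invariant effective action need not be a single trace or depend regularly on $N$. What does the replacement cost if only a qualitative property of $S$ is known? Invariance alone is useless, since it allows every density of singular values. We add convexity, and ask *how far from the Bessel law a convex invariant action can be at a given $N$*.

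The rigorous successors of [2] treat single traces, by Riemann–Hilbert methods [3] or by operator limits [4]. For example, Rider and Waters allow all $\beta\ge1$, for polynomial $V$ with $V(z^2)$ uniformly convex. Fixed-trace models with monomial potentials reduce to single traces by homogeneity [5]. The theorem of Tao and Vu [6] requires independent entries.

Closest to our question is the Hermitian ensemble with action $N\,{\rm tr}|M|^\gamma$. Canali, Wallin and Kravtsov [7] found that it is universal at the origin only for $\gamma\ge1$. This was established by Claeys, Krasovsky and Minakov [8], using asymptotics of Kriecherbauer and McLaughlin [9] which already contain an error $O(1/\log N)$. We show that the chiral counterpart of the borderline example $\gamma=1$ is, up to a constant, the worst of all convex actions.

Our results assume $\beta\in\{1,2,4\}$ and that $\alpha=N_f+\beta(\nu+1)/2-1$ is a fixed non-negative integer. This covers all the chiral unitary values of $N_f,\nu$ in [2], but for real matrices it requires odd $\nu$. Under these assumptions:

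* For every convex invariant action, the ratios of a fixed number of lowest eigenvalues have the Bessel density up to a factor $1+O(1/\log N)$.
* The trace norm attains this order. For the Schatten $\gamma$-ball with $1<\gamma<2$, the exact order is $N^{1-\gamma}$.
* Convexity also makes the scale deterministic, so all microscopic correlation functions converge. For this statement we obtain no rate.

We borrow two devices. Shifting by the $m$-th eigenvalue to create extra flavors comes from Forrester and Hughes and from Damgaard and Nishigaki [10]. The differential operator in the masses is of the kind found by Kaneko [11] for Selberg integrals, and it is related to the Virasoro constraints of [12]. Loop equations have also recently been used to characterize the sine and Airy processes [13]. The main new ingredient is inequality (2.9), which needs no information about the macroscopic density.

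Section 2 finds the worst-case error in classes of weights defined by majorization, one of which contains all convex ensembles. Section 3 fixes the scale in the convex case. Section 4 discusses what remains open.

## 2. Monotone ensembles

Let $z_1<\dots<z_N$ be the singular values of $W$, and let $\lambda_i=z_i^2$. The density of $\lambda$ is proportional to

$$p(\lambda)\prod_i\lambda_i^{\alpha}\prod_{i<j}(\lambda_j-\lambda_i)^\beta,\qquad p=e^{-S}.\tag{2.1}$$

Throughout, $\beta\in\{1,2,4\}$ and $\alpha\in\{0,1,\dots\}$. The weight $p\ge0$ is measurable, and (2.1) has a finite positive integral.

For the Gaussian weight $p=\exp(-\frac\beta2\sum\lambda_i)$, the variables $2\sqrt N z_k$ converge jointly in law to a sequence $0<\zeta_1<\zeta_2<\cdots\to\infty$ [14]. We call it the Bessel process. Each $(\zeta_1,\dots,\zeta_m)$ has a density [10, 15].

For $0<\gamma\le2$ put

$$u_k=\sum_{j\ge k}z_j^\gamma,\qquad \varepsilon_N=\Big(\sum_{j=1}^N j^{\gamma-2}\Big)^{-1}.$$

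Call $p$ **$\gamma$-monotone** if $p(\lambda)\ge p(\lambda')$ whenever $u_k(\lambda)\le u_k(\lambda')$ for all $k$.

Every convex invariant $S$, with values in $(-\infty,\infty]$, gives a 1-monotone weight. Indeed, for $\gamma=1$ the inequalities say that $z$ is weakly majorized by $z'$. Hence $z$ is a convex combination of signed permutations of $z'$ [16, Ch. II], and $S$ is constant on these. Examples include the uniform measure on the unit ball of any invariant norm.

### 2.1 Asymptotics of eigenvalue ratios

Fix $m\ge2$. Let $R_N(x)$ be the density of $x=(\lambda_1/\lambda_m,\dots,\lambda_{m-1}/\lambda_m)$. Let $R(x)$ be the corresponding density for the squares of the Bessel process.

> **Theorem 1.** *Let $\beta\in\{1,2,4\}$, $\alpha\in\{0,1,\dots\}$, $m\ge2$ and $0<\gamma\le2$. There is a constant $C=C(\alpha,\beta,\gamma,m)$ such that, for every $N>m$ and every $\gamma$-monotone weight,*
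> $$\Big|\log\frac{R_N(x)}{R(x)}\Big|\le C\varepsilon_N\qquad\text{for almost all }0<x_1<\dots<x_{m-1}<1.$$

We shall express $R_N$ through a massive partition function. This function obeys a universal differential equation, with a remainder measuring the force on the lowest eigenvalues. We first bound that force, and then solve the equation by a maximum principle. Constants $C,c>0$ depend only on $\alpha,\beta,\gamma,m$.

**Smoothing.** Extend the weight to $\mathbb R^N$ by $P(u)=\sup\{p(\lambda):u(\lambda)\ge u\}$. This function is non-increasing in each variable, and $p(\lambda)=P(u(\lambda))$. With a smooth probability density $\varphi_n$ supported in $[0,1/n]^N$, set

$$P_n(u)=\int\min\{P(u+v),n\}\,1_{\{u_1+v_1<n\}}\,\varphi_n(v)\,dv+\frac{e^{-u_1}}n .$$

Then $P_n$ is non-increasing and $P_n\le P+e^{-u_1}$. Also $P_n\to P$ almost everywhere, since monotone functions are continuous almost everywhere. The ensembles therefore converge in total variation, and it suffices to treat $P_n$.

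Thus we may assume that $p$ is a smooth positive function of $u$ which is $O(e^{-u_1})$ and has bounded logarithmic gradient in $u$. For $S_j=\partial S/\partial\lambda_j$, monotonicity gives

$$0\le\lambda_1^{1-\gamma/2}S_1\le\dots\le\lambda_N^{1-\gamma/2}S_N .\tag{2.2}$$

The integrations by parts below have no boundary terms, because their integrands vanish on the walls of the chamber and decay at infinity.

**The shift.** Define

$$F=\alpha+\beta(m-1),\qquad n_k=k(\alpha+1)+\tfrac\beta2k(k-1).$$

Write $t=\lambda_m$, $\lambda_i=tx_i$ for $i<m$, and $\lambda_j=t+\mu_j$ for $j>m$. Set

$$\Phi_x(y)=\int dt\,d\mu\;t^{n_m-1}p(tx,t,t+\mu)\prod_{j>m}\Big[\mu_j^\beta\prod_{f=1}^F(\mu_j+ty_f)\Big]\prod_{m<j<l}(\mu_l-\mu_j)^\beta,\tag{2.3}$$

where $t>0$ and $0<\mu_{m+1}<\dots<\mu_N$. This is a symmetric polynomial in $y$ with non-negative coefficients.

Let $y(x)$ consist of $\alpha$ entries equal to $1$ and $\beta$ copies of each $1-x_i$. Changing variables in (2.1) gives

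$$R_N(x)\propto w(x)\,\Phi_x(y(x)),\qquad w(x)=\prod_i x_i^\alpha(1-x_i)^\beta\prod_{i<j}(x_j-x_i)^\beta .\tag{2.4}$$

Fix $x$, and let $\mathsf E=\mathsf E_x$ be the expectation for the normalized integrand of (2.3) at $y=\mathbf 1=(1,\dots,1)$. All estimates will be uniform in $x$. For $m\le k\le N$, let $\mathcal G_k$ be generated by the ratios among $\lambda_1,\dots,\lambda_k$. These $\sigma$-fields increase with $k$, and $\mathcal G_m$ is trivial.

**Virial inequalities.** Given $\mathcal G_k$, the variables $\lambda_k<\dots<\lambda_N$ have density proportional to $\omega p$, where

$$\omega=\lambda_k^{n_k-1}\prod_{j>k}\Big[\lambda_j^F\prod_{m\le i<j}(\lambda_j-\lambda_i)^\beta\Big].$$

Put $r_j=\lambda_k/\lambda_j$ for $j>k$, and $\sigma=\sum_{j>k}r_j$. For $\theta\in\{0,1\}$ consider the vector field

$$v_\theta:\qquad\delta\lambda_i=(1+\theta)\lambda_i\quad(i\le k),\qquad \delta\lambda_j=(1+\theta r_j)\lambda_k\quad(j>k).$$

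It preserves the conditioning. Integration by parts against a test function $\psi$ gives

$$\mathsf E[\psi\,v_\theta S\mid\mathcal G_k]=\mathsf E[\psi\,d_\theta+v_\theta\psi\mid\mathcal G_k],\tag{2.5}$$

where $d_\theta=\omega^{-1}{\rm div}(\omega v_\theta)$ equals

$$(1+\theta)n_k+\sum_{j>k}\Big[Fr_j+\theta(F-1)r_j^2+\beta\sum_{i=m}^k\frac{(1+\theta)(\lambda_k-\lambda_i)-\theta r_j(\lambda_j-\lambda_k)}{\lambda_j-\lambda_i}\Big]-\theta\beta\!\!\sum_{k<j<l}\!r_jr_l .$$

Since $0\le(\lambda_k-\lambda_i)/(\lambda_j-\lambda_i)\le r_j$, we have the pointwise bounds

$$d_0\ge n_k,\qquad d_1\le2n_k+2(\alpha+\beta k)\sigma-\tfrac\beta2(\sigma^2-\sigma)\le Ak^2,$$

with $A=A(\alpha,\beta)$. Define $\Theta_k=\sum_{i=1}^N\min(\lambda_i,\lambda_k)S_i$. Then $v_0S=\Theta_k\le v_1S$, so

$$n_k\le\mathsf E[\Theta_k\mid\mathcal G_k]\le Ak^2 .\tag{2.6}$$

The variable $q=t/\lambda_k$ is $\mathcal G_k$-measurable and satisfies $q\Theta_k\le\Theta_m$. For the field $v_1$ at level $m$ we have $v_1q\le2q$. Hence (2.6) and (2.5) give, for $s=0,1$,

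$$n_k\,\mathsf Eq^{s+1}\le\mathsf E[q^{s+1}\Theta_k]\le\mathsf E[q^s\Theta_m]\le(Am^2+2s)\,\mathsf Eq^s .$$

As $n_k\ge k^2/2$, it follows that

$$\mathsf E(t/\lambda_k)^2\le Ck^{-4}.\tag{2.7}$$

**The force near the origin.** We claim that

$$\eta:=\mathsf E\Big[\sum_{i\le m}\lambda_iS_i+\sum_{j>m}\frac{t^2}{\lambda_j}S_j\Big]\le C\varepsilon_N .\tag{2.8}$$

We always have $\eta\le\mathsf E\Theta_m\le Am^2$. This settles $\gamma<1$, where $\varepsilon_N$ is bounded below, and it settles bounded $N$. So let $1\le\gamma\le2$ and let $N$ be large.

Fix $k\ge m$. For $k\le j\le N$ define

$$M_j=\mathsf E\Big[\lambda_k\sum_{l\ge j}S_l\Bigm|\mathcal G_j\Big],\qquad b_j=\mathsf E[\lambda_kS_j\mid\mathcal G_j],\qquad M_{N+1}=0 .$$

Then $\mathsf E[M_{j+1}\mid\mathcal G_j]=M_j-b_j$. Because $\lambda_k/\lambda_j$ is $\mathcal G_j$-measurable, (2.6) gives $M_j\le Aj^2\lambda_k/\lambda_j$. By concavity of the square root,

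$$\mathsf E\big[\sqrt{M_{j+1}}\bigm|\mathcal G_j\big]\le\sqrt{M_j-b_j}\le\sqrt{M_j}-\frac{b_j}{2\sqrt A\,j}\sqrt{\frac{\lambda_j}{\lambda_k}} .$$

Condition on $\mathcal G_k$, sum over $j$, and use $M_k\le Ak^2$. We obtain

$$\sum_{j=k}^N\frac1j\,\mathsf E\big[\sqrt{\lambda_k\lambda_j}\,S_j\bigm|\mathcal G_k\big]\le2Ak .\tag{2.9}$$

This is the source of the logarithm. For a convex action the forces $\sqrt{\lambda_j}S_j$ increase with $j$, so the lowest ones must be small.

More precisely, (2.2) implies for $j\ge k$ that

$$j^{\gamma-2}\lambda_kS_k\le\big(j^{-1}\sqrt{\lambda_k\lambda_j}\,S_j\big)^{2-\gamma}(\lambda_kS_j)^{\gamma-1}.$$

Sum over $j$ and apply Hölder's inequality, (2.9) and (2.6). This gives

$$\mathsf E[\lambda_kS_k\mid\mathcal G_k]\sum_{j=k}^Nj^{\gamma-2}\le2Ak^\gamma .$$

For $k\le J=\lceil\sqrt N\rceil$ the sum is at least $1/(3\varepsilon_N)$. Also $\lambda_iS_i\le\lambda_mS_m$ for $i\le m$. Using (2.6) and (2.7), we find

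$$\eta\le m\,\mathsf E[\lambda_mS_m]+\sum_{m<k\le J}\mathsf E\Big[\frac{t^2}{\lambda_k^2}\,\lambda_kS_k\Big]+\mathsf E\Big[\frac{t^2}{\lambda_J^2}\,\Theta_J\Big]\le C\varepsilon_N\sum_{k\ge1}k^{\gamma-4}+\frac C{J^2}.$$

Since $J^{-2}\le1/N\le\varepsilon_N$, this proves (2.8).

**The differential equation.** Let $[\![X]\!]$ denote the integral (2.3) with $X$ inserted. Put $a_f=ty_f$, for distinct positive $y_f$. Integrate by parts along $\delta\mu_j=\mu_j/(\mu_j+a_f)$. The divergence of this field, relative to the integrand without $p$, is

$$\sum_j\frac{\beta+1}{\mu_j+a_f}+\sum_{g\ne f}\sum_j\frac1{a_f-a_g}\Big(\frac{a_f}{\mu_j+a_f}-\frac{a_g}{\mu_j+a_g}\Big)+\sum_{j<l}\frac{\beta a_f}{(\mu_j+a_f)(\mu_l+a_f)} .$$

The operator $D_f=y_f\partial/\partial y_f$ inserts $\sum_ja_f/(\mu_j+a_f)$. Likewise $D_f^2-D_f$ inserts $2\sum_{j<l}a_f^2/[(\mu_j+a_f)(\mu_l+a_f)]$. Multiplying by $a_f$ and summing over $f$ therefore gives the polynomial identity

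$$\mathcal H\Phi_x=\Big[\!\Big[\sum_{j>m}tS_j\sum_f\frac{y_f\mu_j}{\mu_j+ty_f}\Big]\!\Big].\tag{2.10}$$

Here, with $D=\sum_fD_f$,

$$\mathcal H=\frac\beta2\sum_fD_f^2+\sum_{f<g}\frac{y_f+y_g}{y_f-y_g}(D_f-D_g)+\Big(1+\frac\beta2\Big)D .$$

Integration by parts along $\delta t=t$, at fixed $x$ and $\mu$, gives

$$(n_m+D)\Phi_x=\Big[\!\Big[\sum_{i\le m}\lambda_iS_i+\sum_{j>m}tS_j\Big]\!\Big].$$

We can now eliminate the total force $\sum_{j>m}S_j$, which carries the unknown scale. With $Y=\sum_fy_f$,

$$\mathcal H\Phi_x=Y(n_m+D)\Phi_x-\Xi,\qquad \Xi=\Big[\!\Big[Y\sum_{i\le m}\lambda_iS_i+\sum_{j>m}\sum_f\frac{t^2y_f^2S_j}{\mu_j+ty_f}\Big]\!\Big].\tag{2.11}$$

Each denominator cancels a factor of the integrand. Thus both $\Xi$ and $\mathcal H\Phi_x$ are polynomials with non-negative coefficients, and $\Xi(\mathbf 1)=F\eta\,\Phi_x(\mathbf 1)$.

**A maximum principle.** Let $\|\cdot\|$ be the supremum on the unit polydisc, or equivalently on the unit torus. For a symmetric polynomial $Q$, homogeneous of degree $\ell\ge1$, we claim that

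$$\|\mathcal HQ\|\ge\frac{\beta\ell^2}{2F}\,\|Q\| .\tag{2.12}$$

Put $y_f=e^{i\phi_f}$ and $Q=e^{i\ell\bar\phi}\tilde Q$, where $\bar\phi=\sum_f\phi_f/F$. Homogeneity gives $\sum_f\partial_f\tilde Q=0$, with $\partial_f=\partial/\partial\phi_f$. Consequently

$$\mathcal HQ=e^{i\ell\bar\phi}\Big(\frac{\beta\ell^2}{2F}+\Big(1+\frac\beta2\Big)\ell-\mathcal L\Big)\tilde Q,\qquad \mathcal L=\frac\beta2\sum_f\partial_f^2+\sum_{f<g}\cot\frac{\phi_f-\phi_g}2\,(\partial_f-\partial_g).$$

Choose a maximum of $|\tilde Q|$ in $[0,2\pi)^F$, and multiply $Q$ by a phase so that $\tilde Q\ge0$ there. Then $U={\rm Re}\,\tilde Q$ has a global maximum at that point. The cotangent terms of $\mathcal LU$ with $\phi_f\ne\phi_g$ vanish. By symmetry, those with $\phi_f=\phi_g$ equal $(\partial_f-\partial_g)^2U\le0$. Hence $\mathcal LU\le0$ there, which proves (2.12).

In particular, $\mathcal H$ is invertible on symmetric homogeneous polynomials of each positive degree. Define $\Psi=\sum_\ell\Psi_\ell$ by

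$$\Psi_0=1,\qquad\mathcal H\Psi_\ell=(n_m+\ell-1)\,Y\Psi_{\ell-1}.$$

With $B=2F^2n_m/\beta$, (2.12) gives $\|\Psi_\ell\|\le B^\ell/\ell!$. So $\Psi$ is entire, and it depends only on $\alpha,\beta,m$.

Let $\Phi^{(\ell)}$ and $\Xi^{(\ell)}$ be the homogeneous parts of $\Phi_x$ and $\Xi$. Positivity of coefficients in (2.10) and (2.11) gives

$$\|\mathcal H\Phi^{(\ell)}\|=(\mathcal H\Phi^{(\ell)})(\mathbf 1)\le F(n_m+\ell-1)\|\Phi^{(\ell-1)}\|.$$

By (2.12), $\|\Phi^{(\ell)}\|\le\Phi_x(0)B^\ell/\ell!$, and therefore

$$\Phi_x(0)\le\Phi_x(y)\le e^B\Phi_x(0)\qquad(y\in[0,1]^F).\tag{2.13}$$

Next put $\Delta_\ell=\Phi^{(\ell)}-\Phi_x(0)\Psi_\ell$. Then $\Delta_0=0$, and (2.11) and (2.12) give

$$\ell\|\Delta_\ell\|\le B\|\Delta_{\ell-1}\|+(2F/\beta)\,\Xi^{(\ell)}(\mathbf 1).$$

Iterating, and using (2.8) and (2.13), we get

$$\sum_\ell\ell\|\Delta_\ell\|\le(2F/\beta)\,e^B\,\Xi(\mathbf 1)\le C\varepsilon_N\Phi_x(0).$$

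Bernstein's inequality gives $\|\partial\Delta_\ell/\partial y_f\|\le\ell\|\Delta_\ell\|$. Hence $\Phi_x/\Phi_x(0)-\Psi$ and its gradient are $O(\varepsilon_N)$ on $[0,1]^F$.

Taking $\gamma=1$, $p=e^{-u_1}$ and $N\to\infty$ shows that $\Psi\ge1$ on this cube. For a general weight it follows that $\nabla_y\log(\Phi_x/\Psi)=O(\varepsilon_N)$.

**Completion of the proof.** Let $\tilde R$ be the probability density proportional to $w(x)\Psi(y(x))$. Since $|y_f(x)-1|\le x_{m-1}$, (2.4) yields

$$h(x):=\log\frac{R_N(x)}{\tilde R(x)}={\rm const}+\log\Phi_x(\mathbf 1)+O(\varepsilon_Nx_{m-1}),\tag{2.14}$$

where the constant does not depend on $x$. By (2.2), $\lambda_iS_i\le(\lambda_i/t)^{\gamma/2}tS_m$ for $i<m$. So (2.8) gives, for $0<s\le1$,

$$0\le-\frac d{ds}\log\Phi_{sx}(\mathbf 1)=\frac1s\,\mathsf E_{sx}\sum_{i<m}\lambda_iS_i\le Cs^{\gamma/2-1}\varepsilon_N .$$

Integrating shows that $\log\Phi_x(\mathbf 1)=\log\Phi_0(\mathbf 1)+O(\varepsilon_N)$. Thus $h={\rm const}+O(\varepsilon_N)$. Both densities are normalized, so $|h|\le C\varepsilon_N$.

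Finally, the Gaussian action is convex, so its ratio densities converge to $\tilde R$. Therefore $\tilde R=R$, and Theorem 1 is proved. ∎

### 2.2 Limits of universality

The estimate cannot be improved when $\gamma<2$.

> **Theorem 2.** *Let $\alpha,\beta,m$ be as in Theorem 1, and let $0<\gamma<2$. For $p=\exp(-\sum z_i^\gamma)$, and for $p=1_{\{\sum z_i^\gamma\le1\}}$,*
> $$\int|R_N-R|\,dx\ge c\,\varepsilon_N\qquad(N>m).$$

The proof detects a cusp $x^{\gamma/2}$ in $R_N/R$. By polar coordinates, the two weights give the same law of ratios. It suffices to take $m=2$, because $\lambda_1/\lambda_2$ is a function of $x$ for every $m$.

For $p=e^{-u_1}$ we have $S_j=\frac\gamma2\lambda_j^{\gamma/2-1}$. Apply (2.5) with $k=2$, $\theta=0$ and $\psi=t^{-\gamma/2}$, followed by Jensen's inequality and (2.7):

$$\Big(n_2-\frac\gamma2\Big)\mathsf Et^{-\gamma/2}\le\mathsf E[t^{-\gamma/2}\Theta_2]\le2+\sum_{j>2}\mathsf E(t/\lambda_j)^{1-\gamma/2}\le\frac C{\varepsilon_N}.$$

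Hence $\mathsf Et^{\gamma/2}\ge c\,\varepsilon_N$, and

$$-\frac d{dx}\log\Phi_x(\mathbf 1)=\frac\gamma2x^{\gamma/2-1}\,\mathsf Et^{\gamma/2}\ge c\,\varepsilon_N\frac{d}{dx}x^{\gamma/2}.$$

For $x\le\delta/4$ and $\delta/2\le x'\le\delta$, (2.14) now gives

$$h(x)-h(x')\ge\varepsilon_N(c\,\delta^{\gamma/2}-C\delta).$$

Since $\gamma<2$, we can fix $\delta$ so that the bracket is positive. Then $|h|\ge c\,\varepsilon_N$ throughout at least one of the two intervals. Both intervals have positive $R$-measure and $h$ is bounded, so Theorem 2 follows. ∎

The worst error over $\gamma$-monotone weights therefore has the following order, both in total variation and in the uniform sense of Theorem 1.

| Class | Worst error |
|---|---|
| $0<\gamma<1$ | $1$ |
| $\gamma=1$, and also the subclass of convex actions | $1/\log N$ |
| $1<\gamma<2$ | $N^{1-\gamma}$ |

Schatten balls attain each order. For those with $\gamma<1$ no rescaling, even a random one, restores the Bessel law.

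## 3. Convex ensembles

Mixtures of dilated Gaussians are 1-monotone, so in that class the scale can remain random. Convexity excludes this. We write $\langle\cdot\rangle$ for the average in (2.1), or in the Bessel process.

We use the following facts about log-concave laws.

1. Marginals and weak limits are log-concave, and moments converge along weakly convergent sequences. A log-concave real variable is constant or has a density. It deviates from its mean by more than $s$ standard deviations with probability at most $e^{1-s}$ [17].
2. If $g$ is log-concave and integrable on $(0,\infty)$, the sequence $\frac1{k!}\int r^kg(r)\,dr$ is log-concave [18].
3. Log-concave densities which converge weakly to a density converge in $L^1$ [19, Prop. 2].

### 3.1 Asymptotics of the lowest eigenvalues

> **Theorem 3.** *Let $\beta\in\{1,2,4\}$ and $\alpha\in\{0,1,\dots\}$. For each $N$ take any convex invariant action for which (2.1) is normalizable, and put $\Sigma_N=\langle\zeta_1\rangle/\langle z_1\rangle$. Then, for every fixed $m$,*
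> $$\Sigma_N(z_1,\dots,z_m)\longrightarrow(\zeta_1,\dots,\zeta_m)$$
> *in total variation. Moreover $\Sigma_N\ge c(\alpha,\beta)\,N/\langle z_N\rangle$ for $N>2$.*

The number $\Sigma_N$ is the analogue of $2\pi N\rho(0)$ in [2]. The last inequality shows that, when $\langle z_N\rangle$ stays bounded, convexity itself makes the condensate positive.

The density of $z$ on the convex cone $0<z_1<\dots<z_N$ is proportional to

$$e^{-S({\rm diag}\,z)}\prod_iz_i^{2\alpha+1}\prod_{i<j}(z_j-z_i)^\beta(z_j+z_i)^\beta,$$

which is log-concave. For $i<k$ write $z_k^2-z_i^2=z_k(z_k-z_i^2/z_k)$. The second factor is positive and concave. So the density remains log-concave after division by $z_k^{k-1}$.

Hence $z_k$ has a density $r^{k-1}g(r)$ with $g$ log-concave, and fact 2 gives

$${\rm Var}\,z_k\le\langle z_k\rangle^2/k .\tag{3.1}$$

By fact 1, each $\zeta_k$ is log-concave and obeys the same bound.

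The variables $\Sigma_Nz_1$ have a fixed mean, and the ratios $z_k/z_1$ converge in law by Theorem 1. Thus $(\Sigma_Nz_k)_k$ is tight. Let $(\xi_k)_k$ be a subsequential limit. By fact 1 it satisfies (3.1) and $\langle\xi_1\rangle=\langle\zeta_1\rangle$, and $\xi_1>0$ almost surely. By Theorem 1, the sequences $(\xi_k/\xi_1)_k$ and $(\zeta_k/\zeta_1)_k$ have the same law.

As $k\to\infty$, (3.1) gives, in probability,

$$\frac{\xi_k/\xi_1}{\langle\xi_k\rangle}\to\frac1{\xi_1},\qquad\frac{\zeta_k/\zeta_1}{\langle\zeta_k\rangle}\to\frac1{\zeta_1}.$$

Couple the two processes so that their ratios agree. These limits then force $\langle\xi_k\rangle/\langle\zeta_k\rangle$ to converge to a positive constant $b$, with $\xi_1=b\zeta_1$. Equality of the means gives $b=1$. This proves weak convergence, and fact 3 upgrades it to total variation.

For the bound on $\Sigma_N$, take $m=2$ in Section 2. By (2.13), the law (2.1) conditioned on $x$ has density at most $e^B$ relative to the law defining $\mathsf E_x$. So (2.7) gives $\langle(z_2/z_N)^4\rangle\le CN^{-4}$, and this bound survives removal of the smoothing. The Cauchy–Schwarz inequality and (3.1) now give $\langle z_1\rangle\le C\langle z_N\rangle/N$. This proves Theorem 3. ∎

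### 3.2 Universal correlations

Under the hypotheses of Theorem 3, *every $s$-point correlation function of the points $\Sigma_Nz_k$ converges in $L^1([0,L]^s)$, for each $L$, to that of the Bessel process.*

To prove this, choose $K$ with $\langle\zeta_K\rangle>2L$. For large $N$ we then have $\Sigma_N\langle z_k\rangle>2L$ for all $k\ge K$. By (3.1) and fact 1,

$${\rm Prob}(\Sigma_Nz_k\le L)\le e^{1-\sqrt k/2}\qquad(k\ge K).$$

Together with Theorem 3, this shows that the configuration in $[0,L]$ converges in total variation. It also bounds every moment of the number of points uniformly in $N$. The factorial moment measures therefore converge in total variation, as claimed.

For $\beta=2$ the limits are the determinants of the Bessel kernel, as in [2]. In particular, every sequence of convex chiral unitary ensembles has the microscopic density

$$\rho_{\rm S}(\zeta)=\frac\zeta2\big(J_\alpha(\zeta)^2-J_{\alpha+1}(\zeta)J_{\alpha-1}(\zeta)\big).$$

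## 4. Conclusion and speculation

For $\beta=1,2,4$ and integer $\alpha\ge0$, a convex invariant action may be replaced by a Gaussian in the microscopic limit without being computed. The relative error in the density of the lowest eigenvalue ratios is $O(1/\log N)$, and no better general order is possible. We have not shown that any gauge theory produces such an action.

Two mathematical questions remain. Our proof uses the fact that (2.3) is a polynomial, so it does not reach half-integer $\alpha$. This leaves out real square matrices, and we have not treated the non-chiral ensembles of [2]. We also expect the rate $1/\log N$ to hold in Theorem 3, but have proved it only for ratios.

Inequality (2.9) suggests an interpretation, which we offer as speculation. In microscopic units, each octave of the eigenvalue index uses up a part of the condensate proportional to the force acting there. Convexity forces all $\log N$ octaves to use at least as much as the lowest one. The trace norm would then be a marginally irrelevant perturbation of the Gaussian fixed point, and convexity would be the condition that excludes the relevant ones.
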